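# Every Submodular Function Is Close to a Fully Reducible One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice reduction accelerates submodular optimization by fixing elements without discarding any optimum. For irreducible functions, the existing perturbation-reduction method can require noise as large as the marginal gains themselves. We show that for minimization, arbitrarily small perturbations suffice. Given any submodular function on $n$ elements and any $t\in(0,1]$, a deterministic algorithm changes each marginal gain by at most a $t$ fraction of its range and reduces the lattice of the perturbed function to its unique minimizer. It uses $O(nt^{-2}\log(2n/t))$ function evaluations. If the perturbation is instead one random shift, which the algorithm does not control, an exact minimizer is found with $\tilde O((n/t)^{4/3})$ evaluations with probability $0.99$. For maximization, fixing even one element can require exponentially many evaluations, even when perturbations of a constant scale are allowed.

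## 1 INTRODUCTION

The cost of submodular optimization is often dominated by function evaluations. The best published bound for exact minimization is $O(n^2\log n)$ evaluations [14]. Near-linear algorithms are known for additive approximation [1, 3], but their guarantees do not identify a single element of a true minimizer. Reduction methods [8, 9, 12] provide exactly this information: they fix some elements and preserve every optimum.

Mei, Zhang and Lu [18] observe that the classical reduction fixes nothing for many functions used in practice. They propose to add independent modular noise first, and they bound the resulting reducibility gain and performance loss. Their bound on the gain concerns the first iteration of the reduction, and they leave the final reduction rate open. Behind this lies a more general question. Can every submodular function be reduced cheaply, and completely, after a small perturbation?

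We answer this question for both minimization and maximization. The contributions are as follows.

- **Reduction without perturbation.** We characterize the elements that keep their optimal status under all small perturbations, and fix all of them with near-linearly many evaluations (Theorem 1).
- **Complete reduction.** For every submodular function, we construct an arbitrarily small perturbation and reach reduction rate $1$. The number of evaluations is near-linear and independent of the function values (Theorem 2).
- **Exact minimization under a random shift.** One random scalar lowers the cost of exact minimization to $\tilde O(n^{4/3})$ evaluations, with no structural assumption on the function (Theorem 3).
- **Limits.** The first-iteration bound of [18] is tight in the worst case even for the final rate. For maximization, no analogue of our results exists (Proposition 4 and Theorem 5).

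These results do not improve the worst-case bound for exact minimization without perturbation.

Section 2 gives the definitions and the basic reduction algorithm. Section 3 presents the perturbation based methods, and Section 4 analyzes them. Section 5 contains the negative results. Section 6 reviews related work, and Section 7 concludes.

## 2 REDUCIBILITY

### 2.1 Notations and Definitions

Let $N=\{1,\dots,n\}$, and let $f:2^N\to\mathbb R$ be submodular with $f(\emptyset)=0$. Write $f(i|X)=f(X+i)-f(X)$. A vector $r\in\mathbb R^N$ is identified with the modular function $r(X)=\sum_{i\in X}r_i$. We consider

$$\text{P1: }\min_{X\subseteq N}f(X),\qquad\qquad \text{P2: }\max_{X\subseteq N}f(X).$$

A *reduction* is a lattice $[A,B]=\{X:A\subseteq X\subseteq B\}$ containing every optimum. Its *rate* is $1-|B\setminus A|/n$. The *minor* of $f$ on $[A,B]$ is the submodular function $X\mapsto f(A\cup X)-f(A)$ on $B\setminus A$.

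All marginal gains of $i$ lie in an interval of length

$$\Delta_i=f(i|\emptyset)-f(i|N-i).$$

A *scale vector* is any $w>0$ with $w_i\ge\Delta_i$ for all $i$. It remains a scale vector after adding a modular function or passing to a minor. A perturbation $r$ has *scale $t$* if $|r_i|\le tw_i$ for all $i$. We set

$$\Lambda=\ln\frac{2w(N)}{\min_i w_i}.$$

One may always take $w$ constant, which gives $\Lambda=\ln 2n$. Taking $w=\Delta$ measures each element against its own range. Elements with $\Delta_i=0$ contribute only a modular term and can be removed beforehand.

A *base* is a vector $y$ with $y(X)\le f(X)$ for all $X$ and $y(N)=f(N)$. A set $X$ is *tight* for $y$ if $y(X)=f(X)$. Every base satisfies $f(i|N-i)\le y_i\le f(i|\emptyset)$. We use the following classical theorem.

**Fact 1** (Fujishige [7]). *For every $w>0$ there is a unique base $y^*$ such that, with $\rho_i=y_i^*/w_i$, every set $\{i:\rho_i\le a\}$, $a\in\mathbb R$, is tight.*

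We call $\rho_i$ the *critical value* of $i$. The sets $\{\rho<a\}$ are tight as well. Since $f(X)-aw(X)\ge\sum_{i\in X}(\rho_i-a)w_i$, with equality on tight sets, both $\{\rho<a\}$ and $\{\rho\le a\}$ minimize $f-aw$. Adding $\theta w$ to $f$ adds $\theta$ to every critical value.

**Proposition 1.** *Let $L$ be tight for $y^*$, and let $r\in\mathbb R^N$.*

*(a) If $y_i^*+r_i<0$ for all $i\in L$, then every minimizer of $f+r$ contains $L$.*

*(b) If $y_i^*+r_i>0$ for all $i\notin L$, then every minimizer of $f+r$ is contained in $L$.*

*Proof.* For every $X$, submodularity and tightness give

$$f(X\cup L)-f(X)\le f(L)-f(X\cap L)\le y^*(L\setminus X),\tag{1}$$

$$f(X)-f(X\cap L)\ge f(X\cup L)-f(L)\ge y^*(X\setminus L).\tag{2}$$

In case (a), $X\cup L$ is strictly better than $X$ unless $L\subseteq X$. In case (b), $X\cap L$ is strictly better than $X$ unless $X\subseteq L$. ∎

Part (a) places no condition on $r$ outside $L$, and part (b) places none inside $L$. Our complete reduction relies on this freedom.

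**Definition 1.** An element $i$ is *$t$-persistent* if one of the following holds:

- it belongs to every minimizer of $f+r$, for every $r$ of scale $t$;
- it belongs to no minimizer of $f+r$, for every $r$ of scale $t$.

**Proposition 2.** *For $t\ge0$, element $i$ is $t$-persistent if and only if $|\rho_i|>t$. In that case it belongs to the minimizers exactly when $\rho_i<0$.*

*Proof.* If $\rho_i<-t$, apply Proposition 1(a) to $\{\rho\le\rho_i\}$. If $\rho_i>t$, apply Proposition 1(b) to $\{\rho<\rho_i\}$. If $|\rho_i|\le t$, then $r=-\rho_iw$ has scale $t$. Both of these sets minimize $f+r$, and they disagree on $i$. ∎

Reduction never moves a critical value closer to zero.

**Proposition 3.** *Let $[A,B]$ contain all minimizers of $f$, and let $\rho'$ be the critical values of the minor on $[A,B]$. Then $|\rho_i'|\ge|\rho_i|$ for all $i\in B\setminus A$.*

*Proof.* Since $\{\rho<0\}$ and $\{\rho\le0\}$ are minimizers, we have $A\subseteq\{\rho<0\}$ and $\{\rho\le0\}\subseteq B$. For any $a$, the set $X=A\cup\{\rho'\le a\}$ minimizes $f-aw$ over $[A,B]$. Put $L=\{\rho\le a\}$.

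Suppose $0\le a<\rho_i$. Then $X\cap L\in[A,B]$, so (2) forces $X\subseteq L$. Hence $\rho_i'>a$.

Suppose $\rho_i<a\le0$, and put $L'=\{\rho<a\}$. Then $X\cup L'\in[A,B]$, so (1) forces $L'\subseteq X$. Hence $\rho_i'\le a$.

In either case, letting $a$ tend to $\rho_i$ proves the claim. ∎

### 2.2 Algorithms

The classical reduction for P1 adds $i$ to $A$ when $f(i|A)<0$, removes $i$ from $B$ when $f(i|B-i)>0$, and repeats. It examines only the endpoints of the lattice. We instead average marginal gains over a sequence of orderings.

> **Algorithm 1 (A1): Estimation of Critical Values**
>
> Input: $f$, $w$, and an accuracy $\varepsilon\in(0,1]$.
>
> 1. Set $u\leftarrow0$ and $T\leftarrow\lceil4\Lambda/\varepsilon^2\rceil$.
> 2. Repeat $T$ times:
>    - order $N$ by nondecreasing $u_i/w_i$, breaking ties arbitrarily;
>    - set $g_i\leftarrow f(i\,|\,\text{the predecessors of }i)$ for every $i$;
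>    - set $u\leftarrow u+g$.
> 3. Return $\hat\rho_i=u_i/(Tw_i)$ for every $i$.

Each repetition uses at most $n+1$ evaluations, which can be made in one parallel round. A1 is the Frank–Wolfe method with uniform averaging. Its usual analysis bounds the Euclidean error, which does not control an individual coordinate until $T$ is of order $n$. We need a bound on every coordinate.

**Theorem 1.** *A1 returns $\hat\rho$ with $|\hat\rho_i-\rho_i|\le\varepsilon$ for every $i$. Consequently,*

$$\big[\{\hat\rho<-\varepsilon\},\ \{\hat\rho\le\varepsilon\}\big]$$

*is a reduction for P1 that fixes every $2\varepsilon$-persistent element. It is computed with $O(n\Lambda/\varepsilon^2)$ evaluations in $O(\Lambda/\varepsilon^2)$ rounds.*

*Proof.* Fix $i$, and put $a=\rho_i$ and $\lambda=\varepsilon/2$. Let $u^k$ be the vector after $k$ repetitions, and let $g$ be the next vector added. Define

$$d_j=(g_j-y_j^*)/w_j\in[-1,1].$$

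*Upper bound.* Let $L=\{\rho\le a\}$, and define

$$\phi_j=\exp\big(\lambda(u_j^k/w_j-ka)\big),\qquad \Phi_k=\sum_{j\in L}w_j\phi_j.$$

Let $P$ be any prefix of the current ordering, possibly empty. Deleting the elements outside $L$ from a predecessor set can only increase a marginal gain. Therefore

$$g(L\setminus P)\le f(L)-f(L\cap P)\le y^*(L\setminus P).$$

The numbers $\phi_j$ are positive and nondecreasing along the ordering, so $\phi$ is a nonnegative combination of indicators of suffixes. It follows that

$$\sum_{j\in L}w_j\phi_jd_j\le0.\tag{3}$$

For $j\in L$ we have $g_j/w_j-a\le d_j$. Using (3) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$\Phi_{k+1}\le\sum_{j\in L}w_j\phi_j(1+\lambda d_j+\lambda^2)\le(1+\lambda^2)\Phi_k.$$

Since $i\in L$, this gives $w_ie^{\lambda T(\hat\rho_i-a)}\le\Phi_T\le w(N)e^{\lambda^2T}$. Hence

$$\hat\rho_i-a\le\lambda+\frac{\Lambda}{\lambda T}\le\varepsilon.$$

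*Lower bound.* Let $H=\{\rho\ge a\}$. Its complement $L'$ is tight. Adding $L'$ to a predecessor set can only decrease a marginal gain, so every prefix $P$ satisfies

$$g(H\cap P)\ge f(L'\cup P)-f(L')\ge y^*(H\cap P).$$

The vector $1/\phi$ is a nonnegative combination of indicators of prefixes. Thus $\sum_{j\in H}w_jd_j/\phi_j\ge0$. For $j\in H$ we also have $g_j/w_j-a\ge d_j$. Therefore $\sum_{j\in H}w_j/\phi_j$ grows by a factor of at most $1+\lambda^2$ per repetition. As before, $a-\hat\rho_i\le\varepsilon$.

The claims about the reduction follow from Proposition 2. ∎

## 3 PERTURBATION REDUCTION

A1 leaves the elements with critical values near zero undecided, and these may be all of $N$. A common shift moves the threshold to a place where few critical values lie. Repeating such shifts at higher accuracy is expensive, however. Halving the accuracy parameter may only halve the number of undecided elements, while it quadruples the number of repetitions.

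Our first method therefore combines the shift with a *push*: each undecided element is moved further toward the side on which it is estimated to lie. By Proposition 1, the push protects the current decisions from all later perturbations. The perturbation budget can then shrink much more slowly than the undecided set.

> **Algorithm 2 (A2): Complete Reduction**
>
> Input: $f$, $w$, and a scale $t\in(0,1]$.
>
> Set $r\leftarrow0$ and $[A,B]\leftarrow[\emptyset,N]$. For $j=1,2,\dots$, while $U=B\setminus A$ is nonempty:
>
> 1. Set $b_j\leftarrow t\,3^{-j}$ and $\varepsilon_j\leftarrow b_j/(5\cdot2^j)$.
> 2. Run A1 with accuracy $\varepsilon_j$ on the minor of $f+r$ on $[A,B]$, obtaining $\hat\rho$.
> 3. Choose $\theta\in\{5k\varepsilon_j:k=0,\dots,2^j-1\}$ to minimize the number of $i\in U$ with $|\hat\rho_i-\theta|\le2\varepsilon_j$.
> 4. For each $i\in U$, add $(-\theta-b_j)w_i$ to $r_i$ if $\hat\rho_i<\theta$, and add $(-\theta+b_j)w_i$ otherwise.
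> 5. Add $\{\hat\rho<\theta-2\varepsilon_j\}$ to $A$, and remove $\{\hat\rho>\theta+2\varepsilon_j\}$ from $B$.
>
> Return $r$ and $A$.

Our second method is for the case where the perturbation is part of the input and cannot be changed. It finishes with an exact solver.

**Fact 2** (Jiang [14]). *A submodular function on $s$ elements can be minimized with $O(s^2\log 2s)$ evaluations, with unrestricted computation between evaluations.*

> **Algorithm 3 (A3): Exact Minimization by Successive Reduction**
>
> Input: $f$ and $w$.
>
> Set $[A,B]\leftarrow[\emptyset,N]$. For $j=1,2,\dots$:
>
> 1. If $|B\setminus A|\le4^j$, minimize $f$ on $[A,B]$ using Fact 2, and return the result.
> 2. Run A1 with accuracy $2^{-j}$ on the minor on $[A,B]$, obtaining $\hat\rho$.
> 3. Add $\{\hat\rho<-2^{-j}\}$ to $A$, and remove $\{\hat\rho>2^{-j}\}$ from $B$.

## 4 THEORETICAL ANALYSIS

We first bound the reducibility gain of the two methods, and then the loss with respect to the unperturbed function.

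### 4.1 Reducibility Gain

**Theorem 2.** *Let $f$ be submodular, let $w$ be a scale vector, and let $t\in(0,1]$.*

*(a) A2 returns a perturbation $r$ of scale $t$ and the unique minimizer of $f+r$. It uses $O(n\Lambda/t^2)$ evaluations in $2^{O(\sqrt{\log 2n})}\Lambda/t^2$ rounds.*

*(b) An output with the same guarantee can be computed deterministically with $O(nt^{-2}\log(2n/t))$ evaluations, regardless of the ratios between the $w_i$.*

*Proof.* We prove (a) here and defer (b) to the appendix.

*Scale.* In stage $j$ we have $0\le\theta<b_j$, so this stage changes $r_i$ by at most $2b_jw_i$. The budgets satisfy

$$\sum_{j\ge1}2b_j=t,\qquad\sum_{k>j}2b_k=b_j.\tag{4}$$

The first identity shows that the final $r$ has scale $t$.

*Cost.* The $2^j$ intervals considered in Step 3 are disjoint, so stage $j$ leaves at most $|U|/2^j$ elements undecided. It therefore starts with at most $n2^{-j(j-1)/2}$ undecided elements, and there are $O(\sqrt{\log 2n})$ stages.

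Stage $j$ makes $O(36^j\Lambda/t^2)$ repetitions in A1, which gives the bound on rounds. The number of evaluations is

$$O\Big(\frac{n\Lambda}{t^2}\sum_{j\ge1}36^j\,2^{-j(j-1)/2}\Big)=O(n\Lambda/t^2).$$

*Correctness.* Let $r$ denote the **final** perturbation. We show by induction that every working lattice contains all minimizers of $f+r$.

Suppose this holds at the start of stage $j$. Let $h$ be the minor passed to A1 in that stage, with critical values $\rho$ and base $y^*$ as in Fact 1. Let $s$ be the sum of the perturbations added in stages $j,j+1,\dots$. By the induction hypothesis, the minimizers of $f+r$ are exactly the sets $A\cup X$ where $X$ minimizes $h+s$.

The set $L=\{\rho<\theta-\varepsilon_j\}$ is tight for $y^*$. By Theorem 1, each $i\in L$ has $\hat\rho_i<\theta$. Step 4 and the second identity in (4) give

$$s_i\le(-\theta-b_j)w_i+b_jw_i=-\theta w_i.$$

Thus $y_i^*+s_i\le(\rho_i-\theta)w_i<0$ on $L$. By Proposition 1(a), every minimizer of $h+s$ contains $L$. Every element added in Step 5 belongs to $L$, again by Theorem 1.

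Similarly, $L'=\{\rho\le\theta+\varepsilon_j\}$ is tight. Each $i\in U\setminus L'$ has $\hat\rho_i>\theta$, so $s_i\ge-\theta w_i$ and $y_i^*+s_i>0$. By Proposition 1(b), every minimizer of $h+s$ is contained in $L'$. Every element removed in Step 5 lies outside $L'$.

This completes the induction. At termination the lattice consists of the single set $A$, which is therefore the unique minimizer. ∎

Apart from evaluations, A2 only sorts and performs elementary arithmetic. It does not call an exact solver.

We now turn to a perturbation chosen independently of the algorithm.

**Theorem 3.** *A3 always returns an exact minimizer of its input. Fix $f$, $w$ and $t,\delta\in(0,1]$, and draw one scalar $\theta$ uniformly from $[-t,t]$. With probability at least $1-\delta$, A3 minimizes $f+\theta w$ using*

$$O\Big(\Lambda\Big(\frac{n}{t\delta}\Big)^{4/3}\Big)$$

*evaluations. The algorithm need not know $\theta$, $t$ or $\delta$.*

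*Proof.* By Theorem 1, every stage preserves all minimizers. This proves correctness.

Let $\rho$ be the critical values of $f$. Set $n_0=n$, and for $j\ge1$ set

$$n_j=\big|\{i:|\rho_i+\theta|\le2^{1-j}\}\big|.$$

An element that survives stage $j$ has an estimate of absolute value at most $2^{-j}$. Its critical value in the current minor thus has absolute value at most $2^{1-j}$. By Proposition 3, at most $n_j$ elements survive stage $j$. Moreover,

$$\mathbb E[n_j]\le2^{1-j}n/t\qquad(j\ge0).\tag{5}$$

Fix an integer $J\ge1$. A stage $j\le J$ costs $O(\Lambda4^jn_{j-1})$ evaluations. This also holds if it calls the exact solver, because at most $\min\{4^j,n_{j-1}\}$ elements then remain and $\Lambda\ge\ln2n$.

After stage $J$, at most $n_J$ elements remain. A later stage $j$ calls A1 only if $4^j<n_J$. These calls cost $O(\Lambda n_J^2)$ in total, by a geometric sum, and so does a later call to the exact solver. The total cost is therefore

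$$O\Big(\Lambda\sum_{j=1}^J4^jn_{j-1}+\Lambda n_J^2\Big).\tag{6}$$

Put $Z=n/(t\delta)$. By (5), Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\sum_{j=1}^J4^jn_{j-1}\le16Z\,2^J\qquad\text{and}\qquad n_J\le4Z\,2^{-J}.$$

Choosing $J$ with $2^J=\Theta(Z^{1/3})$ makes (6) equal to $O(\Lambda Z^{4/3})$. ∎

**Remark 1.** By conditioning, Theorem 3 remains true if any other modular noise, independent of $\theta$, is added as well. When $w$ is constant, the output also minimizes the unperturbed $f$ among all sets of the same cardinality.

### 4.2 Performance Loss

Only elements with critical values near zero can contribute to the loss.

**Theorem 4.** *Let $r$ have scale $t$, let $X^p$ minimize $f+r$, and let $X_*$ minimize $f$. Put $K=\{i:|\rho_i|\le t\}$. Then*

$$X^p\triangle X_*\subseteq K\qquad\text{and}\qquad f(X^p)-f(X_*)\le t\,w(K).$$

*Proof.* The inclusion is Proposition 2, applied to the perturbations $r$ and $0$. Optimality of $X^p$ gives

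$$f(X^p)-f(X_*)\le r(X_*)-r(X^p)\le t\,w(X^p\triangle X_*).\qquad∎$$

**Remark 2.** Suppose $f$ has a unique minimizer that remains the unique minimizer under every perturbation of scale $t$. Then $K=\emptyset$, and Theorem 2 solves P1 exactly with $O(nt^{-2}\log(2n/t))$ evaluations.

## 5 LIMITS OF REDUCTION

### 5.1 Perturbation Scale

The classical reduction cannot achieve Theorem 2. Let $n$ be even, and consider

$$f(X)=\min\{|X|,\,n-|X|\},$$

for which $\Delta_i=2$. For independent noise uniform on $[-\tau,\tau]$, Theorem 1 of [18] guarantees an expected reduction rate of at least $1-1/\tau$. Further iterations add essentially nothing.

**Proposition 4.** *For this function, the classical reduction fixes no element under any perturbation with all $|r_i|\le1$. For independent uniform noise with $\tau>1$, its expected final rate is at most $1-1/\tau+2e^{-n/(2\tau^2)}$.*

*Proof.* As long as $|A|<n/2<|B|$, every undecided $i$ has $f(i|A)=1$ and $f(i|B-i)=-1$. The first iteration thus fixes exactly the elements with $|r_i|>1$, which proves the first claim.

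For $\tau>1$, each of the two fixed sets has expected size $n(1-1/\tau)/2$. By Hoeffding's inequality [11], both have size less than $n/2$, except with probability at most $2e^{-n/(2\tau^2)}$. In that event the endpoint gains are unchanged, and the reduction stops. ∎

**Remark 3.** The same function explains why Theorem 3 uses a common shift. Take $w_i=2$ and $\tau\le1/2$, and let $\bar r$ be the mean of the independent noise. The vector $\bar r\mathbf1-r$ has sum zero and entries in $[-1,1]$, so it is a base of $f$. Hence all critical values of $f+r$ equal $\bar r/2$, which has standard deviation $O(\tau/\sqrt n)$. Independent noise largely cancels within a strongly coupled group.

### 5.2 Maximization

For P2, no reduction rule can make use of small perturbations in general. The proof uses the hidden-partition method of Feige, Mirrokni and Vondrák [6].

**Theorem 5.** *For every even $n\ge8$, there is a distribution over submodular functions with scale vector $w=2\cdot\mathbf1$ that has the following properties.*

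*(a) Each function has a maximizer that remains the unique maximizer under every perturbation of scale $1/16$.*

*(b) Any randomized algorithm that makes $Q$ evaluations, names an element, and declares whether it belongs to this maximizer is correct with probability at most $1/2+Qe^{-n/128}$.*

*Proof.* Choose $R\subseteq N$ uniformly among the sets of size $n/2$. Define

$$z(X)=|X\cap R|-|X\setminus R|,\qquad\psi(z)=\frac{\max\{0,z-n/8\}^2}{n},$$

$$f_0(X)=\frac{|X|(n-|X|)}{n},\qquad f_R(X)=f_0(X)+\psi(z(X)).$$

Every mixed second difference of $f_0$ equals $-2/n$. Since $\psi'$ is $(2/n)$-Lipschitz, every mixed second difference of $\psi(z(X))$ is at most $2/n$. Thus $f_R$ is submodular. It agrees with $f_0$ on sets of size $0$, $1$, $n-1$ and $n$, so $\Delta_i=2(n-1)/n\le2$.

(a) Let $d=|X\triangle R|$, so that $z(X)=n/2-d$. The function $\psi(n/2)-\psi(n/2-d)$ is concave in $d$. It equals $0$ at $d=0$ and $9n/64$ at $d=n$. Since $R$ also maximizes $f_0$,

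$$f_R(R)-f_R(X)\ge9d/64.$$

A perturbation of scale $1/16$ changes this difference by at most $d/8$. Hence $R$ remains the unique maximizer.

(b) For fixed $X$, Hoeffding's inequality for sampling without replacement [11] gives $\Pr[z(X)>n/8]\le e^{-n/128}$. Fix the random bits of the algorithm and run it on $f_0$. Its queries and its answer are independent of $R$, so the answer is correct for $R$ with probability exactly $1/2$. The run on $f_R$ is identical except with probability at most $Qe^{-n/128}$. Averaging over the random bits proves the claim. ∎

## 6 RELATED WORK

The endpoint reductions are due to Fujishige [8], Goldengorin [9], and Iyer et al. [12]. The idea of perturbing a function to make it reducible, and the analysis in terms of gain and loss, come from Mei et al. [18]. The loss inequality in Theorem 4 is analogous to theirs. Propositions 1–3 are consequences of Fujishige's parametric theory [7]. Zhang et al. [22] fix elements safely using a Euclidean ball derived from a duality gap. With the standard Frank–Wolfe bound [2], the guaranteed radius of such a ball contains a factor $\sqrt n$, which Theorem 1 avoids.

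The closest precursor of Theorem 1 is Thorup's proof that greedy tree packings converge to the ideal load on every edge [20], which builds on Young's exponential potential [21]. Our proof adapts that idea to arbitrary submodular functions and scale vectors. For supermodular densities, Chekuri et al. [5] analyze the largest coordinate under iterative peeling, and Harb et al. [10] prove Euclidean convergence of the whole vector.

Theorem 2 solves a nearby instance exactly. The fair cuts of Li et al. [16] give a guarantee in this spirit for undirected graphs, where edge capacities are perturbed. Here the function is an arbitrary oracle, and the perturbation is modular.

Theorem 3 is a smoothed analysis in the sense of Spielman and Teng [19], with a single random parameter. For comparison, the published worst-case bounds for general functions are nearly quadratic [14, 15], and deterministic algorithms need $\Omega(n\log n)$ evaluations [4]. Recent worst-case bounds for the special case of $s$–$t$ cuts in undirected unweighted graphs are $\tilde O(n^{8/5})$ [13] and $\tilde O(n^{3/2})$ [17].

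## 7 CONCLUSIONS

For minimization, every submodular function can be reduced to a single set after an arbitrarily small modular perturbation, at near-linear cost. A single random shift already permits exact minimization with $\tilde O(n^{4/3})$ evaluations. For maximization, fixing one element can require exponentially many evaluations, even when the optimum is stable.

We do not know whether the exponent $4/3$ or the dependence $t^{-2}$ is optimal. By the proof of Theorem 3, an estimator with the guarantee of Theorem 1 and cost $\tilde O(n/\varepsilon)$ would make the random-shift bound near-linear as well.

## Appendix

### A Proof of Theorem 2(b)

We process the elements from large scales to small ones. Put $t'=t/10$, $D=4n/t'$ and $\bar w=\max_iw_i$. Partition $N$ into the classes

$$C_k=\{i:\bar wD^{-k}<w_i\le\bar wD^{-k+1}\},\qquad k\ge1.$$

Start with $r=0$ and $A=\emptyset$. For each nonempty $C_k$, in increasing order of $k$, do the following.

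1. Let $W=C_k\cup C_{k+1}$. Set $w'=w$ on $C_k$ and $w'=4w$ on $C_{k+1}$.
2. Run A2 on the minor of $f+r$ on $[A,A\cup W]$, with scale vector $w'$ and scale $t'$. Add the returned perturbation to $r$, and let $X_k\subseteq W$ be the returned set.
3. Add $-t'w_i'$ to $r_i$ for $i\in X_k$, and add $t'w_i'$ for $i\in W\setminus X_k$.
4. Add $X_k\cap C_k$ to $A$.

*Scale and cost.* Processing $C_k$ changes $r_i$ by at most $2t'w_i'$ for $i\in W$. Each element takes part in at most two calls, once with $w_i'=4w_i$ and once with $w_i'=w_i$. Hence the final perturbation satisfies

$$|r_i|\le8t'w_i+2t'w_i=tw_i.$$

Within a call, the entries of $w'$ differ by a factor of at most $4D^2$, so that call has $\Lambda=O(\log(2n/t))$. By Theorem 2(a), the total number of evaluations is $O(nt^{-2}\log(2n/t))$.

*Correctness.* Let $G=f+r$ for the final $r$, and let $A_k$ be the value of $A$ just before $C_k$ is processed. Immediately after Step 3 for $C_k$, every set $A_k\cup X$ with $X\subseteq W$ is worse than $A_k\cup X_k$ by at least $t'w'(X\triangle X_k)$.

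The only later changes on $W$ occur when $C_{k+1}$ is processed. They affect only elements $i\in C_{k+1}$, by at most $2t'w_i=t'w_i'/2$. Therefore

$$G(A_k\cup X)-G(A_k\cup X_k)\ge\frac{t'}2\,w'(X\triangle X_k)\qquad(X\subseteq W).\tag{7}$$

Let $Y$ be any minimizer of $G$. Assume inductively that $Y$ agrees with $A_k$ on the classes before $C_k$. Write $Y=A_k\cup X\cup Z$, where $X\subseteq W$ and $Z$ lies in the classes after $C_{k+1}$.

Add the elements of $Z$ one at a time to both sets in (7). The two marginal gains of an element $i$ differ by at most $\Delta_i\le w_i$. Hence

$$G(Y)-G(A_k\cup X_k\cup Z)\ge\frac{t'}2\,w'(X\triangle X_k)-w(Z).$$

We have $w(Z)\le n\bar wD^{-k-1}=(t'/4)\,\bar wD^{-k}$. If $X$ and $X_k$ differed on $C_k$, the first term on the right would exceed $(t'/2)\,\bar wD^{-k}$. This would contradict the optimality of $Y$.

Thus $Y\cap C_k=X_k\cap C_k$. By induction, $Y$ equals the final set $A$, which is therefore the unique minimizer of $f+r$. ∎
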